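# WHEN LOSING NEVER HELPS: MINIMAX LIMITS OF TEMPORAL POOLING FOR MONOTONE DYNAMIC BRADLEY–TERRY LEADERBOARDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dynamic Bradley–Terry estimators that pool comparisons through a temporal basis can rank items at times when the comparison graph is disconnected. A published leaderboard is also expected to be *monotone*: turning one of an item's losses into a win should never let a rival overtake it. We determine how much of the benefit of pooling survives this requirement on nonadaptive schedules. Suppose that the model contains the quadratic curves and the items split into two groups that do not meet near time $t$. Then no monotone ranking rule is consistent at $t$, even if the model is identified and every item keeps playing. On every schedule, the minimax accuracy of a monotone leaderboard for the final time equals an explicit connectivity radius, up to constants depending on the number of items and the class bounds. Its order is the same for linear as for Lipschitz abilities. An analogous result equates quadratic and twice-differentiable abilities for the worst time in an interval, apart from a boundary layer. For a fixed number of items and regular designs, the two rates are $n^{-1/3}$ and $n^{-2/5}$, in place of the parametric $n^{-1/2}$. For rules that publish scores, we also bound the error below in terms of the toughness of the schedule. When each pair that plays can estimate its own contrast from long series, this bound is sharp, with constants free of the number of items.

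## 1 INTRODUCTION

We study time-varying leaderboards on which no competitor can gain by losing. Local estimators for the dynamic Bradley–Terry (BT) model require the comparisons near the target time to connect the items (Bong et al., 2020; Karlé & Tyagi, 2023). This condition can fail when national teams play bilateral series, or when evaluation platforms withdraw language models (Singh et al., 2025). Anonymous (2026) removes the condition by expanding the ability curves in a global basis. That estimator needs only the joint time–comparison design to identify the coefficients. It recovers items during their absences, and its rate improves with smoothness.

Leaderboards also determine seedings and reputations, so they should not reward deliberate losses. The static BT maximum likelihood estimator has this property. We ask whether any method can have both this property and the benefits of global pooling.

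**Our Contributions** Our main result is that local connectivity is necessary for every monotone rule, provided that the model contains the constants and a continuous curve with a unique minimum at the target time. The rule may be nonlinear or randomized, may know the basis, and need publish only an ordering. The result covers every cut of the comparison graph. This includes schedules on which each pairwise contrast, taken separately, has a consistent monotone estimator. The obstruction there is that the answers must form a single ranking.

Second, we give matching estimators. For a fixed number of items, they determine the order of the monotone minimax error on every schedule at the final time (Theorem 1). They also determine it for the worst time in an interval, up to a boundary layer (Theorem 2). In both cases, a parametric model gains only a constant factor over a nonparametric one.

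Third, we show how large leaderboards can partly escape the barrier. For rules that publish scores, and under the replication conditions of Theorem 3, the error that no amount of data removes is of order $\min\{1,\tau\}$. Here $\tau$ is an inverse toughness of the schedule.

**Related Work on Monotone Ranking** Responsiveness to wins is a standard axiom for tournament rankings (Rubinstein, 1980). González-Díaz et al. (2014) and Noothigattu et al. (2020) establish it for static maximum likelihood. Ebtekar & Liu (2021) prove incentive guarantees for one dynamic rating system. Fageot et al. (2025) give sufficient conditions under which a BT model with features is monotone in the weaker sense of protecting an item's own score. These papers analyze particular methods, whereas we bound the accuracy of all monotone ones.

The idea that positivity limits accuracy to second order is classical. It appears for linear operators (Korovkin, 1960), for difference schemes (Godunov, 1959; Harten et al., 1976), and for nonnegative smoothing kernels. Our single-item bounds combine this idea with a two-point testing argument.

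For general cuts we draw on impartial ranking, in which agents cannot influence their own standing. Berga & Gjorgjiev (2014) and Cembrano et al. (2023) prove impossibility theorems in that setting, and our step that changes one item at a time is in their style. Monotone rules are far from impartial. The new step is to show that they behave impartially on a suitable random family of data sets.

Toughness is due to Chvátal (1973). The spanning-tree argument in Theorem 3 is a fractional version of the link between toughness and tree degrees found by Win (1989).

## 2 METHODOLOGY

There are $J\ge2$ items and a fixed schedule $\{(t_r,i_r,j_r)\}_{r=1}^n$ with $t_r\in[0,1]$. Outcomes are independent, and $i_r$ wins with probability $\sigma\{\Delta_{i_rj_r}(t_r)\}$. Here $\Delta_{ij}=\beta_i-\beta_j$ and $\sigma(x)=1/(1+e^{-x})$. Only differences matter, so we do not center the curves. We condition on the schedule when it is random. The target time is $t$.

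**Monotone rules** A *ranking rule* maps outcomes to a strict order of the items. A *scoring rule* maps them to a vector $s\in\mathbb R^J$. Either may depend on the schedule, on $t$, on the model class, and on an independent random seed. Consider turning one loss of an item $a$ into a win, with the other outcomes and the seed held fixed.

- A ranking rule is *monotone* if, under every such change, all items that were below $a$ stay below $a$.
- A scoring rule is *monotone* if no such change decreases any difference $s_a-s_j$.

Sorting monotone scores, with ties broken by index, gives a monotone ranking. Convex combinations of monotone scoring rules are monotone.

**Accuracy** A ranking rule has *resolution* $\varepsilon$ on a class $\mathcal B$ if the following holds for every $\beta\in\mathcal B$. With probability at least $3/4$, the rule places $i$ above $j$ for all pairs with $\Delta_{ij}(t)>\varepsilon$. Let $\mathsf R_t(\mathcal B)$ be the infimum of the resolutions of monotone ranking rules. For scores, define

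$$\mathsf E_t(\mathcal B)=\inf_{s\text{ monotone}}\ \sup_{\beta\in\mathcal B}\ \max_{i,j}\ \big[\mathbb E_\beta\{s_i-s_j-\Delta_{ij}(t)\}^2\big]^{1/2}.$$

**Ability classes** Fix $K\ge2$. Throughout, $C$ denotes a constant that depends only on $K$. For a function $\psi:[0,1]\to[0,1]$ with $\psi(t)=0$, let

$$\mathcal L_\psi=\{\beta:\ \beta_i=a_i+c_i\psi,\ |a_i|,|c_i|\le1\},$$

$$\mathcal H_\psi=\{\beta:\ |\beta_i(t)|\le K,\ |\beta_i(u)-\beta_i(t)|\le K\psi(u)\text{ for all }u\}.$$

Two choices of $\psi$ matter most.

- A *live* leaderboard has $t=1$ and $\psi(u)=1-u$. Then $\mathcal L_\psi$ consists of linear curves, and $\mathcal H_\psi$ contains all $K$-Lipschitz curves bounded by $K$.
- A *retrospective* leaderboard uses $\psi_t(u)=(u-t)^2$. The class of quadratics $\mathcal Q=\bigcup_t\mathcal L_{\psi_t}$ lies inside $\mathcal C=\{\beta:|\beta_i|,|\beta_i'|,|\beta_i''|\le K\}$.

**Connectivity radius** A comparison *crosses* a set $T$ of items if exactly one of its participants is in $T$. Let $\lambda_\psi(\delta)$ be the minimum, over nonempty proper sets $T$, of the number of crossing comparisons with $\psi(t_r)\le\delta$. Define

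$$\omega_\psi=\inf\{\delta\in(0,1]:\ \lambda_\psi(\delta)\ge\delta^{-2}\},$$

with $\omega_\psi=1$ if no such $\delta$ exists. For a live leaderboard, this is the shortest look-back period $\delta$ in which every cut is crossed at least $\delta^{-2}$ times.

**Tree rules** Take a spanning tree on the items and an estimate $z_{ab}=-z_{ba}$ for each of its edges. The *tree rule* solves $s_a-s_b=z_{ab}$ along the edges. Increasing $z_{ab}$ shifts the whole of $a$'s side of the tree upward relative to $b$'s side. The rule is therefore monotone if each $z_{ab}$ depends only on comparisons between $a$ and $b$ and is nondecreasing in the wins of $a$. We form edge estimates by applying $\ell$, the logit clipped to $[-2K,2K]$, to weighted win fractions.

## 3 STATISTICAL PROPERTIES

We begin with one poorly observed item, then treat arbitrary cuts, and finally let the number of items grow. The proofs are in Appendix A.

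**Proposition 1 (Recovery rewards losing).** *Let $\delta\in(0,1]$, and suppose that item $b$ has fewer than $\delta^{-2}$ comparisons with $\psi(t_r)\le\delta$. Consider any ranking rule, monotone or not, with resolution less than $\delta/2$ on $\mathcal L_\psi$. Under some $\beta\in\mathcal L_\psi$, item $b$ is ranked last with probability at least $3/4$. Under the same $\beta$, it is ranked first with probability at least $1/2$ if it throws its wins independently with suitable probabilities.*

This argument does not extend directly to a group of items. Each member's results may reorder the other members arbitrarily, and monotonicity says nothing about such changes. The next theorem overcomes this difficulty.

**Theorem 1 (Minimax accuracy on every schedule).** *For every schedule, every $\psi$ as above, and every class $\mathcal B\supseteq\mathcal L_\psi$,*

$$\mathsf R_t(\mathcal B)\ge\frac{\omega_\psi}{J^2\,2^{J/2}},\qquad \mathsf E_t(\mathcal B)\ge\frac{\omega_\psi}{4J}.\tag{1}$$

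*For every class $\mathcal B\subseteq\mathcal H_\psi$, both quantities are at most $CJ^2\omega_\psi$.*

For fixed $J$, the optimal accuracy of a live leaderboard therefore has order $\omega_\psi$, whether the abilities are exactly linear or merely Lipschitz. A tree rule that uses only the most recent comparisons attains it.

At an interior time, a rule can also cancel linear trends by averaging the past and the future. The difficulty is that different pairs may play on the two sides. The following theorem shows that local connectivity still suffices.

**Theorem 2 (Retrospective leaderboards).** *Let $\mathcal Q\subseteq\mathcal B\subseteq\mathcal C$. For an interval $I\subseteq[0,1]$, put $\omega_I=\sup_{u\in I}\omega_{\psi_u}$. On every schedule,*

$$\sup_{t\in I}\mathsf R_t(\mathcal B)\ge\frac{\omega_I}{J^2\,2^{J/2}},\qquad \sup_{t\in I}\mathsf E_t(\mathcal B)\ge\frac{\omega_I}{4J}.$$

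*Conversely, $\mathsf R_t(\mathcal B)$ and $\mathsf E_t(\mathcal B)$ are at most $CJ^5\omega_I$ at every $t\in I$ whose distance from the endpoints of $I$ is at least $5J^2\sqrt{\omega_I}$.*

We now specialize to the sampling model of Anonymous (2026). There $J$ is fixed, and we draw the triples $(t_r,i_r,j_r)$ independently from a fixed distribution. A sequence of rules is *consistent at $t$* under $\beta$ if it orders each pair with $\Delta_{ij}(t)\ne0$ correctly with probability tending to one.

**Corollary 1 (No monotone recovery across a gap).** *Let $\mathcal S$ be a linear space of curves that contains the constants and a continuous $\psi\ge0$ vanishing only at $t$. Suppose that some nonempty proper set of items is almost surely never crossed in some neighborhood of $t$. Then no sequence of monotone ranking rules is consistent at $t$ for every $\beta\in\mathcal S^J$.*

For $t\in(0,1)$, the hypothesis on $\mathcal S$ holds for the following spaces.

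- Polynomials of degree at most $d$, where $d\ge2$.
- Fourier spaces containing the constants and the first harmonics, with $\psi(u)=1-\cos2\pi(u-t)$.
- Natural cubic splines on $[0,1]$ with at least one interior knot. Take a strictly convex spline and subtract its tangent at $t$.

When the joint design identifies such a model, the penalized estimator of Anonymous (2026, Remark 1) is consistent. It therefore cannot be monotone, and no change of penalty or fitting method can make it monotone while keeping it consistent.

**Corollary 2 (Regular designs).** *Suppose that the time density is bounded above and away from zero, and that the conditional probability of each pair is bounded away from zero. The constants below depend on $J$, $K$, and these bounds.*

*(a) With probability tending to one over the schedule, a live leaderboard has $\mathsf R_1(\mathcal B)\asymp\mathsf E_1(\mathcal B)\asymp n^{-1/3}$ whenever $\mathcal L_\psi\subseteq\mathcal B\subseteq\mathcal H_\psi$.*

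*(b) In the same sense, $\mathsf R_t(\mathcal B)\asymp\mathsf E_t(\mathcal B)\asymp n^{-2/5}$ for fixed $t\in(0,1)$ whenever $\mathcal Q\subseteq\mathcal B\subseteq\mathcal C$.*

*(c) There is $c>0$ with the following property. For every $n$ and every jointly measurable family $\{s(t)\}$ of monotone scoring rules, some quadratic abilities with coefficients in $[-3,3]$ give*

$$\Pr\Big(\int_0^1\{s_1(t)-s_2(t)-\Delta_{12}(t)\}^2\,dt\ge c\,n^{-4/5}\Big)\ge c.$$

For comparison, Anonymous (2026) obtains integrated squared error of order $n^{-2k/(2k+1)}$ for curves with $k$ derivatives, and $n^{-1}$ for a fixed basis. By part (c), monotone scores cannot attain these rates uniformly once $k>2$.

The lower bounds in (1) weaken as $J$ grows. For scores, we can identify the feature of the schedule that is responsible. Fix $g\in(0,1]$, and let $G$ be the graph of pairs that play at least once. Assume that $G$ is connected. Call an edge *remote* if all its comparisons have $\psi(t_r)\ge g$, and *local* otherwise. For a set $H$ of items, let $k(H)$ be the number of components of $G$ after the remote edges touching $H$ are deleted. All vertices are retained. Define

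$$\tau=\max_{H\ne\emptyset}\frac{k(H)-1}{|H|}.$$

Thus $\tau=0$ exactly when the local edges connect all the items.

**Theorem 3 (Toughness and the error floor).** *On every schedule with $G$ connected, every class $\mathcal B\supseteq\mathcal L_\psi$ satisfies*

$$\mathsf E_t(\mathcal B)\ge\frac{g^2}{16}\min\{1,\tau\}.\tag{2}$$

*Conversely, suppose that the curves in $\mathcal B$ are bounded by $K$ and that the following conditions hold for some $N,\Lambda\ge1$.*

*(A1) Each local pair meets at least $N$ times at time $t$.*

*(A2) Each remote pair $\{a,b\}$ has times $u_1,\dots,u_q$, at each of which it meets at least $N$ times. There are real weights with $\sum_l|\alpha_l|\le\Lambda$ such that $\Delta_{ab}(t)=\sum_l\alpha_l\Delta_{ab}(u_l)$ for all $\beta\in\mathcal B$.*

*Then*

$$\mathsf E_t(\mathcal B)\le C\Lambda\big(\min\{1,\tau\}+JN^{-1/2}\big).\tag{3}$$

When both parts apply, the minimax error as $N\to\infty$ has order $\min\{1,\tau\}$. The constants depend only on $g$, $\Lambda$, and $K$.

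## 4 APPLICATIONS

### 4.1 LLM absences

Suppose that a model is unavailable during $[t-h,t+h]$ and that quadratic abilities are possible. By Proposition 1, any rule with resolution below $h^2/2$ can be made to move that model from last place to first by deliberate losses outside the absence. This holds for every number of models and votes.

### 4.2 Bilateral series

Suppose that near time $t$ only the series A–B and C–D are played, and that all six pairs meet at other times. Let the abilities be quadratic. We can write

$$\Delta_{AC}(t)=\Delta_{AB}(t)+\Delta_{BD}(t)+\Delta_{DC}(t).$$

Estimate the first and last terms by local win fractions, and the middle term by fitting a quadratic to the B–D results. This estimate is consistent and rewards neither A nor C for losing. Every other contrast has a similar estimate. Nevertheless, Corollary 1 shows that no monotone ranking of the four teams is consistent.

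### 4.3 Divisions

Suppose that the items form two or more divisions of size $d$. Each division is connected by local edges, and all pairs from different divisions are remote edges. A division is separated from the rest only if $H$ contains either that division or all the others. It follows that $\tau=1/d$, so the error floor under (A1) and (A2) has order $1/d$.

For example, take a live leaderboard with linear abilities. Let each division play internally at time $1$, and let the divisions meet at times $0$ and $1/2$. Then $g=1/2$ and $\Lambda=3$. With two divisions, $\omega_\psi\ge1/2$ while the floor has order $1/J$. The factor $1/J$ in the score bound of (1) is therefore sharp.

## 5 DISCUSSION

Global pooling removes the need for a locally connected schedule only if the leaderboard may sometimes reward a loss. This conclusion holds for a fixed number of items and the models of Corollary 1. An organizer who requires monotonicity must arrange comparisons across every cut near the times of interest, and $\omega_\psi$ specifies how many. Some condition on the model is needed: exactly linear abilities can be interpolated monotonically between two connected rounds.

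Several questions remain open. The constant in our lower bound for rankings is exponentially small in $J$, and we do not know whether it can be made polynomial. Theorem 2 does not give the rate at each individual interior time of an irregular schedule. If only an item's numerical position is protected, or monotonicity is required only on average over the seed, Proposition 1 still applies, but our ranking bound for general cuts does not. We also do not treat schedules that react to earlier outcomes.

## A PROOFS

### A.1 Preliminaries

Write $\psi_r=\psi(t_r)$. For any $\eta\in\mathbb R^n$, let $P_\eta$ be the law of independent outcomes with log odds $\eta_r$. The vector $\eta$ need not come from a BT model. The function $A(x)=\log(1+e^x)$ has $0<A''\le1/4$. Taylor's theorem and Pinsker's inequality give

$$\mathrm{KL}(P_{\eta'}\|P_\eta)\le\|\eta-\eta'\|_2^2/8,\qquad \mathrm{TV}(P_{\eta'},P_\eta)\le\|\eta-\eta'\|_2/4.\tag{4}$$

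Similarly,

$$\mathbb E_\eta\Big(\frac{dP_{\eta'}}{dP_\eta}\Big)^2=\exp\sum_r\{A(2\eta_r'-\eta_r)-2A(\eta'_r)+A(\eta_r)\}\le e^{\|\eta-\eta'\|_2^2/4}.\tag{5}$$

Let $s$ be a monotone scoring rule with finite risk, normalized so that $s_1=0$. Every outcome vector has positive probability, so $\mu(\eta)=\mathbb E_\eta s$ is finite and smooth in $\eta$. For a participant $a$ in comparison $r$, let $v^{r,a}\in\mathbb R^J$ be the derivative of $\mu$ with respect to the log odds of $a$ in that comparison. It equals $\sigma'(\eta_r)$ times the expected change in $s$ when outcome $r$ is switched from a loss to a win for $a$. If $a'$ is the opponent, then

$$v^{r,a'}=-v^{r,a},\qquad v^{r,a}_a\ge v^{r,a}_j\quad\text{for all }j.\tag{6}$$

Averages of these vectors over $\eta$ also satisfy (6). We write $r\ni a$ when $a$ takes part in comparison $r$.

Finally, let $X$ have independent coordinates with the triangular density $1-|x|$ on $[-1,1]$. For a smooth function $B$ on the cube, integration by parts gives

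$$|\mathbb E\,\partial_lB(X)|\le2\sup|B|.\tag{7}$$

### A.2 Proof of Proposition 1

Let $\beta_b=-\delta/2+\psi$, and let all other abilities be zero. Then $b$ is last with probability at least $3/4$.

By throwing wins independently, $b$ can lower its log odds in comparison $r$ to $-\delta/2+\delta\,\mathbf 1\{\psi_r>\delta\}$. These log odds differ from those of the constant ability $\beta_b\equiv\delta/2$ in fewer than $\delta^{-2}$ comparisons, and by $\delta$ in each. By (4), the two laws are within total variation $1/4$. Under the constant ability, $b$ is first with probability at least $3/4$. After throwing wins, it is therefore first with probability at least $1/2$. ∎

### A.3 The cut lemma

**Lemma 1.** *Let $\delta\in(0,1]$, and let $T$ be a proper set of $m\ge1$ items. Suppose that fewer than $\delta^{-2}$ comparisons cross $T$ and have $\psi_r\le\delta$.*

*(i) There is a finite subset of $\mathcal L_\psi$, depending only on $J,T,\psi,\delta$, on which no monotone ranking rule has resolution below $\delta/(m^22^{m+2})$.*

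*(ii) $\mathsf E_t(\mathcal L_\psi)\ge\delta/\{4(m+1)\}$.*

*Proof.* Call a crossing comparison *near* if $\psi_r\le\delta$, and *far* otherwise. Fix an item $o\notin T$. We prove (i) in four steps.

*Step 1: a family of data sets.* Put $L=m^22^{m+1}$ and $\gamma=\delta/L$. For $k\in\{0,\dots,L\}^T$, define $\beta^{k,\pm}\in\mathcal L_\psi$ by

$$\beta_b^{k,\pm}=\pm\gamma/2+(k_b/L)\psi\quad(b\in T),\qquad \beta_a^{k,\pm}=0\quad(a\notin T).$$

These curves form the finite subset. For $F\subseteq T$, construct $\eta^{k,F}$ from the log odds of $\beta^{k,-}$ as follows. In each far crossing comparison whose participant $b\in T$ lies in $F$, add $\gamma$ in favor of $b$.

The vector $\eta^{k,\emptyset}$ gives exactly the law of $\beta^{k,-}$. The vector $\eta^{k,T}$ differs from the log odds of $\beta^{k,+}$ only in the near crossing comparisons, and by $\gamma$ in each. By (4), these last two laws are within total variation $1/(4L)\le1/16$.

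Generate all the data sets from common independent uniform variables, letting $i_r$ win when $U_r\le\sigma(\eta_r^{k,F})$. Run the rule on each data set with the same seed. Let $D_b(k,F)$ be the set of items in $T\cup\{o\}$ that it ranks below $b$.

*Step 2: monotonicity gives impartiality for most $k$.* Let $b\in T\setminus F$ and $k_b<L$, and let $e_b$ be the unit vector for $b$. Consider the two moves

$$(k,F)\ \longrightarrow\ (k,F\cup\{b\})\ \longrightarrow\ (k+e_b,F).$$

Each move changes only comparisons involving $b$, and only in favor of $b$. For the second move, this holds because $\psi_r/L\ge\gamma$ in far crossing comparisons and $\psi_r\ge0$ in all others. Monotonicity gives

$$D_b(k,F)\subseteq D_b(k,F\cup\{b\})\subseteq D_b(k+e_b,F).\tag{8}$$

Fix the uniform variables, the seed, $b$, $F$, and the coordinates of $k$ other than $k_b$. The sets $D_b(k,F)$ increase with $k_b$ and have at most $m$ elements. The outer sets in (8) therefore differ for at most $m$ values of $k_b$.

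Now draw $k$ uniformly from $\{0,\dots,L-1\}^T$, independently of everything else. There are $m2^{m-1}$ pairs $(b,F)$ with $b\in T\setminus F$. With probability at least $1-m^22^{m-1}/L=3/4$, we have

$$D_b(k,F\cup\{b\})=D_b(k,F)\quad\text{for all }F\subseteq T\text{ and }b\in T\setminus F.\tag{9}$$

*Step 3: under (9), the set $T$ cannot pass $o$.* Suppose that (9) holds and that $o$ is above all of $T$ in the data set $(k,\emptyset)$. We enlarge $F$ one item at a time, maintaining the property that $o$ is above all of $T\setminus F$ in $(k,F)$.

Let $b$ be the highest-ranked item of $T\setminus F$ in $(k,F)$. By (9), in $(k,F\cup\{b\})$ the item $b$ is still below $o$ and still above the rest of $T\setminus F$. Transitivity then preserves the property. At the final step, the item just added is below $o$. Hence $o$ is above some item of $T$ in $(k,T)$.

*Step 4: conclusion.* Suppose that the resolution is less than $\gamma/2=\delta/(m^22^{m+2})$. In $(k,\emptyset)$, the item $o$ is above all of $T$ with probability at least $3/4$. In $(k,T)$, it is below all of $T$ with probability at least $3/4-1/16$. These two events and (9) have total failure probability at most $13/16$, so they can occur together. This contradicts Step 3 and proves (i).

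For (ii), let a monotone scoring rule have worst-case error $\varepsilon<\infty$. For $x=(x_0,(x_b)_{b\in T})\in[-1,1]^{m+1}$, set $\beta_b=\delta x_0+x_b\psi$ on $T$ and $\beta_a=0$ elsewhere. Obtain $\eta(x)$ from the resulting log odds by deleting the term $\delta x_0$ in the near crossing comparisons. The deletion has Euclidean norm at most one. By (5) and Cauchy–Schwarz, for every $b\in T$,

$$B_b(x):=\mu_b(\eta(x))-\mu_o(\eta(x))-\delta x_0\quad\text{satisfies}\quad|B_b|\le e^{1/8}\varepsilon\le2\varepsilon.$$

Let $w^{r,a}=\mathbb E\,v^{r,a}(\eta(X))$ with $X$ triangular. Applying (7) to $B_b$ in the coordinate $x_b$ gives

$$\sum_{r\ni b}\psi_r\,(w_b^{r,b}-w_o^{r,b})\le4\varepsilon.\tag{10}$$

All terms in this sum are nonnegative by (6).

Fix $j\in T$, and let $b(r)$ be the participant in $T$ of a crossing comparison $r$. Apply (7) to $B_j$ in the coordinate $x_0$, and then use (6) and (10). With sums taken over far crossing comparisons,

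$$\delta-4\varepsilon\le\delta\sum_r\big(w_j^{r,b(r)}-w_o^{r,b(r)}\big)\le\sum_r\psi_r\big(w_{b(r)}^{r,b(r)}-w_o^{r,b(r)}\big)\le4m\varepsilon.$$

This proves (ii). ∎

### A.4 Proof of Theorem 1

For every $\delta<\omega_\psi$, some set $T$ satisfies the hypothesis of Lemma 1. After passing to its complement if necessary, $m\le J/2$. Letting $\delta\uparrow\omega_\psi$ gives (1).

For the upper bound, suppose first that $\omega_\psi=1$. Constant scores then suffice, since they have error and resolution at most $2K$.

Otherwise, choose $\delta\in(\omega_\psi,\min\{1,2\omega_\psi\}]$, so that $\lambda_\psi(\delta)\ge\delta^{-2}$. Call a pair *heavy* if it has at least $4/(J^2\delta^2)$ comparisons with $\psi_r\le\delta$. At most $J^2/4$ pairs cross any cut, so every cut contains a heavy pair. Hence there is a spanning tree of heavy pairs.

For each tree edge, let $\hat p_{ab}$ be the win fraction of $a$ in those comparisons. As an estimate of $\sigma\{\Delta_{ab}(t)\}$, it has bias at most $K\delta/2$ and standard deviation at most $J\delta/4$. The function $\ell$ is Lipschitz with constant $1/\sigma'(2K)$. Therefore $z_{ab}=\ell(\hat p_{ab})$ has $L^2$ error at most $CJ\delta$.

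The resulting tree rule is monotone. Its largest contrast error is at most the sum of the absolute edge errors, so

$$\Big\|\max_{i,j}|s_i-s_j-\Delta_{ij}(t)|\Big\|_{L^2}\le CJ^2\delta.$$

This bounds $\mathsf E_t$. By Markov's inequality, sorting the scores gives resolution at most twice this bound. ∎

### A.5 Proof of Theorem 2

The lower bounds follow by applying Theorem 1 with $\psi_t$ at each $t\in I$.

For the upper bound, put $\delta=2\omega_I$ and $h=\sqrt\delta$. The condition on $t$ implies that $\delta\le1$ and $[t-3J^2h,\,t+3J^2h]\subseteq I$. For $l=1,\dots,J^2$, let $W_l$ be the window of half-width $h$ centered at $t+3lh$. These windows are disjoint. Call a pair *heavy in $W_l$* if it has at least $4/(J^2\delta^2)$ comparisons there. As in A.4, the heavy pairs of each window connect all the items.

Each pair has at most one first and one last window in which it is heavy. This accounts for at most $J(J-1)<J^2$ windows. Some window is therefore neither first nor last for any pair. Let $t_+$ be its center, and choose a spanning tree of its heavy pairs.

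Every edge $\{a,b\}$ of this tree is also heavy in an earlier window and in a later one. Its mean comparison times in those two windows lie on opposite sides of $t_+$. A suitable convex combination $\hat p_{ab}$ of the two win fractions thus gives the comparisons weights $\alpha_r$ with

$$0\le\alpha_r\le J^2\delta^2/4,\qquad\sum_r\alpha_r=1,\qquad\sum_r\alpha_rt_r=t_+.$$

All the comparisons used satisfy $|t_r-t_+|\le3J^2h$, and $\sigma\circ\Delta_{ab}$ has second derivative bounded by $C$. By Taylor's theorem, the bias of $\hat p_{ab}$ for $\sigma\{\Delta_{ab}(t_+)\}$ is at most $CJ^4\delta$. Its standard deviation is at most $J\delta/4$. The tree rule $s^+$ with edge estimates $\ell(\hat p_{ab})$ is monotone, and its largest contrast error at $t_+$ has $L^2$ norm at most $CJ^5\delta$.

The same construction to the left of $t$ gives a time $t_-$ and a rule $s^-$. Write $t=\theta t_++(1-\theta)t_-$, and use the monotone rule $\theta s^++(1-\theta)s^-$. Linear interpolation adds an error of at most $C(t_+-t_-)^2\le CJ^4\delta$. Both upper bounds now follow as in A.4. ∎

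### A.6 Proofs of the corollaries

*Corollary 1.* Rescale $\psi$ to take values in $[0,1]$. Choose $\delta>0$ such that $\psi>\delta$ outside the given neighborhood. Almost surely, Lemma 1(i) applies for every $n$, with the same finite family of abilities. Suppose that the rules were consistent under each member of this family. For large $n$, there would be a set of schedules of positive probability on which every conditional success probability is at least $3/4$. On such a schedule the rule has resolution zero on the family, which contradicts the lemma. ∎

*Corollary 2(a) and (b).* The number of comparisons of a given pair in an interval of length $x$ is binomial with mean of order $nx$. For the interval $[1-\delta,1]$, Chernoff's bound and the balance $n\delta\asymp\delta^{-2}$ give $\omega_\psi\asymp n^{-1/3}$ with probability tending to one. Theorem 1 then gives (a).

For (b), the balance is $n\sqrt\delta\asymp\delta^{-2}$, which gives $\omega_{\psi_t}\gtrsim n^{-2/5}$. For a uniform upper bound, let $\delta$ be a large multiple of $n^{-2/5}$ and divide $[0,1]$ into $\lceil\delta^{-1/2}\rceil$ equal cells. Every window $\{\psi_u\le\delta\}$ contains a cell. Chernoff's bound and a union bound over cells and pairs give $\omega_{[0,1]}\le\delta$ with probability tending to one. Theorems 1 and 2 complete the proof.

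*Corollary 2(c).* Let $\bar f\ge1$ bound the time density, and put $\gamma=(\bar fn)^{-2/5}$. Let $\beta_1$ be the quadratic with coefficient vector $\theta$, and let all other abilities be zero. Define

$$e_t(\theta)=\Pr_\theta\big\{|s_1(t)-s_2(t)-\beta_1(t)|\ge\gamma/2\big\}.$$

The quadratic $q_t(u)=\gamma-(u-t)^2$ has a coefficient vector $\xi_t\in[-2,2]^3$.

The event $E=\{s_1(t)-s_2(t)\ge\beta_1(t)+\gamma/2\}$ is increasing in the wins of item 1. Its probability under $\beta_1+q_t$ is therefore at most its probability under $\beta_1+\max\{q_t,0\}$. By (4), averaged over the schedule, the latter law has KL divergence at most $n\bar f\gamma^{5/2}/4=1/4$ from the law under $\beta_1$. Pinsker's inequality gives

$$e_t(\theta)+e_t(\theta+\xi_t)\ge\Pr_\theta(E)+\Pr_{\theta+\xi_t}(E^c)\ge1/2.$$

Integrating over $\theta\in[-1,1]^3$ shows that the average of $e_t$ over $[-3,3]^3$ is at least $1/108$.

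Let $Z\in[0,1]$ be the measure of the set of times at which the error is at least $\gamma/2$. By Fubini's theorem, some $\theta\in[-3,3]^3$ has $\mathbb E_\theta Z\ge1/108$. It follows that $\Pr_\theta(Z\ge1/216)\ge1/216$. The integrated squared error is at least $\gamma^2Z/4$, which proves (c). ∎

### A.7 Proof of Theorem 3

*Lower bound.* Let a monotone scoring rule have worst-case error $\varepsilon$. We may assume that $\varepsilon\le g/12$, since otherwise (2) already holds for this rule. Fix a nonempty set $H$, and let $V_0,\dots,V_{k-1}$ be the $k=k(H)$ components. Choose a representative $o_\kappa\in V_\kappa$ for each, and write $o=o_0$. Every comparison between two components belongs to a remote pair and has a participant in $H$.

Consider the abilities

$$\beta_i=x_\kappa+\tfrac12(x'_\kappa+x''_i)\psi\qquad(i\in V_\kappa),$$

where all coordinates are independent and triangular. These abilities lie in $\mathcal L_\psi$, so every bias $B_{ij}=\mu_i-\mu_j-\Delta_{ij}(t)$ is bounded by $\varepsilon$. Let $w^{r,a}$ be the average of $v^{r,a}$ under this distribution. Apply (7) to $B_{aj}$ in the coordinate $x''_a$. All terms of the resulting sum are nonnegative by (6), so

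$$\sum_{r\ni a:\ \psi_r\ge g}(w^{r,a}_a-w^{r,a}_j)\le4\varepsilon/g\qquad\text{for all }a,j.\tag{11}$$

Fix $\kappa\ge1$. For a comparison $r$ that crosses $V_\kappa$ and has participant $b\in V_\kappa$, put $f_{\kappa r}=w^{r,b}_{o_\kappa}-w^{r,b}_o$. Applying (7) to $B_{o_\kappa o}$ in the coordinates $x_\kappa$ and $x'_\kappa$ gives

$$\sum_rf_{\kappa r}\ge1-2\varepsilon,\qquad\sum_r\psi_rf_{\kappa r}\le4\varepsilon.$$

Write $f^\pm=\max\{\pm f,0\}$. Since $g\le\psi_r\le1$, the second sum is at least $g\sum_rf_{\kappa r}^+-\sum_rf_{\kappa r}^-$. Hence

$$\sum_rf^-_{\kappa r}\ge g(1-2\varepsilon)-4\varepsilon\ge g/2.\tag{12}$$

For each comparison $r$ between components, choose a participant $a\in H$. By (6),

$$f^-_{\kappa r}\le\begin{cases}w^{r,a}_a-w^{r,a}_{o_\kappa}&\text{if }a\in V_\kappa,\\ w^{r,a}_a-w^{r,a}_{o}&\text{if the opponent of }a\text{ is in }V_\kappa.\end{cases}$$

Each case occurs for at most one $\kappa$. For a given $a$, only two reference items appear: the representative of its own component, and $o$. Sum (12) over $\kappa\ge1$ and use (11) twice for each $a\in H$. This gives

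$$(k-1)\,g/2\le8|H|\,\varepsilon/g.$$

Maximizing over $H$ proves (2).

*Upper bound.* We first find a distribution on the spanning trees of $G$ under which every item has at most $2\tau$ remote tree edges in expectation. Write $d_a$ for the number of remote tree edges at $a$. By the minimax theorem, it suffices to find, for each probability vector $y$ on the items, one tree with $\sum_ay_ad_a\le2\tau$.

Give each remote edge $\{a,b\}$ the cost $\max\{y_a,y_b\}$, and give local edges cost zero. For $x\ge0$, put $H_x=\{a:y_a>x\}$. By Kruskal's algorithm, a minimum spanning tree has exactly $k(H_x)-1\le\tau|H_x|$ edges of cost greater than $x$. Its total cost is therefore at most $\tau\int_0^\infty|H_x|\,dx=\tau$. The sum $\sum_ay_ad_a$ is at most twice this cost, as required.

Next we attach a monotone rule to each tree. For a local edge, let $z_{ab}$ be the clipped logit of the win fraction at time $t$. For a remote edge, let $\hat\eta_l$ be the clipped logit of the win fraction of $a$ against $b$ at time $u_l$, and set

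$$z_{ab}=\sum_l\alpha_l\hat\eta_l,\qquad \zeta_{ab}=\sum_l|\alpha_l|\,\hat\eta_l.$$

Compute the tree scores from $z$. Then, for each remote tree edge, add $\zeta_{ab}$ to $s_a$ and subtract it from $s_b$.

To check monotonicity, suppose that an extra win for $a$ raises $\hat\eta_l$ by $x\ge0$. Up to a common shift, the scores change as follows.

| Items | Change in score |
|---|---|
| $a$ | $(\alpha_l+\lvert\alpha_l\rvert)x$ |
| other items on $a$'s side of the tree | $\alpha_lx$ |
| items other than $b$ on $b$'s side | $0$ |
| $b$ | $-\lvert\alpha_l\rvert x$ |

Item $a$ has the largest change and item $b$ has the smallest. The rule is therefore monotone for both participants. Local edges behave as in an ordinary tree rule.

Finally, average these rules over the distribution of trees. The average is monotone. By (A1) and (A2), each $z_{ab}$ has $L^2$ error at most $C\Lambda N^{-1/2}$. The tree scores thus contribute at most $C\Lambda JN^{-1/2}$ to the error of any contrast. Since $|\zeta_{ab}|\le2K\Lambda$, the averaged corrections change any contrast by at most $8K\Lambda\tau$. This proves (3) when $\tau\le1$. When $\tau>1$, constant scores have error at most $2K$, and (3) holds again. ∎
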